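\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\hh}{{\mathrm H}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\fnorm}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\KL}{KL}

\title{When SDP Fails in Phase Synchronization:\\ From Exact Minimax Optimality to Inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider phase synchronization with Gaussian noise of level $\sigma$ on an arbitrary measurement graph. On Erd\H{o}s--R\'enyi graphs, the SDP relaxation of the MLE is known to attain the minimax risk, with its leading constant, whenever that risk vanishes. We show that on other graphs it can fail completely. We construct planar graphs on which the minimax risk is $(1+o(1))\sigma^2/4\to0$ and the MLE attains it, while every SDP solution is asymptotically uncorrelated with the truth. We also locate, up to an absolute constant, the noise level at which such a failure becomes possible. Let $R$ be the largest effective resistance of the graph and $\kappa$ the condition number of its Laplacian $L$. On every graph with $\sigma^2R\log(2\kappa)$ below a constant, the SDP attains the minimax risk $\frac{\sigma^2}{2n}\Tr(L^+)$ up to a factor $1+O(\sigma^2R)$. In our counterexamples, $\sigma^2R\log(2\kappa)$ is bounded. The same quantity separates exponentially small error from inconsistency in $\mathbb Z_2$ synchronization.
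\end{abstract}

\section{Introduction}

Let $G=([n],E)$ be a connected graph with $n\ge2$, and fix an orientation of its edges. In phase synchronization \cite{singer} one observes
\begin{equation}\label{eq:model}
Y_e=z_j^*\bar z_k^*+\sigma W_e,\qquad e=(j,k)\in E,
\end{equation}
where the $W_e\sim\mathcal{CN}(0,1)$ are independent and the unknown $z_j^*$ lie on the unit circle $\C_1$. The loss is
\[
\ell(\wh z,z)=\min_{a\in\C_1}\frac1n\sum_{j=1}^n|\wh z_j-az_j|^2=2-\frac2n|z^\hh\wh z|.
\]
Its largest value, $2$, is what a random guess achieves asymptotically. We identify $Y$ with the Hermitian matrix that has $Y_{jk}=Y_e$ on edges and zeros elsewhere. The maximum likelihood estimator (MLE) $\wh z^{\rm MLE}$ maximizes $z^\hh Yz$ over $\C_1^n$. Its semidefinite programming (SDP) relaxation is
\begin{equation}\label{eq:sdp}
\max_{Z}\ \Tr(YZ)\quad\text{subject to}\quad \diag(Z)=I_n,\quad Z\succeq0 .
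\end{equation}
Throughout, $\wh Z$ is any maximizer of \eqref{eq:sdp}, $u$ is any leading eigenvector of $\wh Z$, and $\wh z_j=u_j/|u_j|$, with $\wh z_j=1$ if $u_j=0$.

On the complete graph the relaxation is tight, meaning that it returns the MLE, when $\sigma^2\le cn/\log n$ \cite{bbs,zb}. Gao and Zhang \cite{gz-sdp} showed that statistical optimality does not need this condition. For Erd\H{o}s--R\'enyi graphs with $np\gg\log n$, they proved that the SDP attains the minimax risk $(1+o(1))\sigma^2/(2np)$ of \cite{gz-exact} as soon as it tends to zero. Zhang \cite{zhang} then bounded the distance between the SDP and the MLE by $\exp(-cn/\sigma^2)$ on the complete graph. These results suggest that the relaxation costs nothing whenever consistent estimation is possible.

Applications such as robotics and power networks use the SDP on poorly connected graphs. The guarantees available there \cite{sesync,mb,gmz} require noise that is polynomially small in a spectral gap. We ask whether the relaxation is always statistically free and, if not, what it really requires.

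Let $L$ be the Laplacian of $G$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudoinverse $L^+$. Let $R_{jk}=(\mathbf e_j-\mathbf e_k)^\T L^+(\mathbf e_j-\mathbf e_k)$ be the effective resistance, and put
\[
R=\max_{j,k}R_{jk},\qquad \tau=\sigma^2R,\qquad \kappa=\lambda_n/\lambda_2 .
\]

\begin{thm}\label{thm:intro}
There are absolute constants $c_1,C_1,C>0$ for which the following hold.
\begin{enumerate}
\item For every small $\sigma$ there is a planar graph with $R\le3$ and $\tau\log(2\kappa)\le C_1$ such that, as $\sigma\to0$, the minimax risk is $(1+o(1))\sigma^2/4$ and the MLE attains it, whereas
\[
n^{-2}z^{*\hh}\wh Zz^*\to0\qquad\text{and}\qquad\ell(\wh z,z^*)\to2\qquad\text{in probability}.
\]
\item On every connected graph with $\tau\log(2\kappa)\le c_1$,
\[
\frac1{1+\tau}\,\frac{\sigma^2\Tr(L^+)}{2n}\le\inf_{\wt z\in\C_1^n}\sup_{z^*}\E\ell(\wt z,z^*)\le\sup_{z^*}\E\ell(\wh z,z^*)\le(1+C\tau)\frac{\sigma^2\Tr(L^+)}{2n}.
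\]
\end{enumerate}
\end{thm}

In the first part the model is correctly specified, the noise tends to zero, and the graph has treewidth two. The whole loss is caused by the relaxation. Statistical losses of related SDPs have been predicted or established near detection thresholds \cite{jmr,mpw}, where no estimator is consistent. We know of no earlier example in this model where the MLE is asymptotically minimax with vanishing risk and the SDP is inconsistent.

The second part shows that the example is extremal. Over all instances with given upper bounds on $\tau\to0$ and on $\kappa$, the worst-case behavior of the SDP passes from exact minimax optimality to random guessing as $\tau\log(2\kappa)$ grows from one constant to another. The graphs of \cite{gz-sdp} have $\kappa=1+o(1)$, which is why no logarithm appears there.

The failure comes from a bias. With probability $e^{-O(1/\sigma^2)}$, the relaxation on a small subgraph is not tight. Such a subgraph gains to \emph{first} order when the vectors assigned to its two terminals move apart, while ordinary measurements resist only to second order. Averaging over many subgraphs therefore leaves a small positive angle between the terminals, and these angles can be made to add up along a chain. This resembles the incidental parameter problem of Neyman and Scott \cite{ns}, except that here the MLE is unaffected.

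For the upper bound, we couple the data with an exponentially close data set on which the relaxation is tight with a margin. Exponential closeness absorbs every polynomial loss in $\kappa$.

\paragraph{Paper Organization.} Section \ref{sec:main} gives the lower bound, the counterexample and the upper bound. Section \ref{sec:mle} draws consequences for the MLE and low-rank factorizations. Section \ref{sec:z2} treats $\mathbb Z_2$ synchronization. The proofs are in Section \ref{sec:pf}.

\paragraph{Notation.} For a vector $f$ indexed by vertices and $e=(j,k)$, write $(\nabla f)_e=f_j-f_k$. For a matrix $F$ with rows $F_j$, write $(\nabla F)_e=F_j-F_k$. In sums over $e$, the letters $j,k$ denote its endpoints. Let $L_w=\nabla^\T\diag(w)\nabla$ for $w\in\R^E$, and let $\mathcal C=\ker\nabla^\T\subset\R^E$ be the cycle space. Scalar functions and products of vectors act entrywise, $\|\cdot\|$ is the Euclidean norm, and $\|Y\|^2=\sum_e|Y_e|^2$. We write $\gamma$ for the standard Gaussian measure in any dimension and set $s=\sigma/\sqrt2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

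\section{Main Results}\label{sec:main}

\subsection{Problem Settings}

The graph is deterministic and known. Multiplying $Y_e$ by $\bar z_j^*z_k^*$ preserves the law of the noise and transforms the MLE and the SDP solutions equivariantly. When analyzing them we therefore take $z^*=\one$.

Our benchmark is a minimax form of the Cram\'er--Rao bound of \cite{crb}.

\begin{thm}\label{thm:lower}
On every connected graph,
\begin{align*}
\inf_{\wt Z}\sup_{z^*}\frac1{n^2}\E\fnorm{\wt Z-z^*z^{*\hh}}^2&\ge\frac1{1+\tau}\frac{\sigma^2\Tr(L^+)}n,\\
\inf_{\wt z\in\C_1^n}\sup_{z^*}\E\ell(\wt z,z^*)&\ge\frac1{1+\tau}\frac{\sigma^2\Tr(L^+)}{2n}.
\end{align*}
\end{thm}

\subsection{Inconsistency of SDP}\label{sec:neg}

We use two kinds of subgraph between terminals $x$ and $x'$. A \emph{link} is a path of two edges through a new vertex. A \emph{kite} has a new vertex $v$, joined to $x$ by two links and to $x'$ by one edge. It has five edges and three new vertices.

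Let $C_0\ge1$ be the absolute constant in \eqref{eq:delta} below, and set
\[
K=\lceil\sigma^{-3}\rceil,\qquad M=\lceil e^{2C_0/\sigma^2}\rceil,\qquad m\ge M^{60}.
\]
The graph $G_{\sigma,m}$ has \emph{hubs} $0,1,\dots,M+1$. For each $j\in[M]$ it contains $m$ \emph{cells}. Each cell consists of $K$ links from $j-1$ to $j$, $K$ links from $j$ to $j+1$, and one kite from $j-1$ to $j+1$. All new vertices are distinct. The graph is obtained from the square of a path by replacing edges with series-parallel networks. It is therefore simple, planar and of treewidth two.

\begin{thm}\label{thm:neg}
For small $\sigma$, the graph $G_{\sigma,m}$ has $R\le3$, and it has $\tau\log(2\kappa)\le C_1$ if $m=M^{60}$. Let $\sigma\to0$, with any $m\ge M^{60}$. Then both the minimax risk and $\E\ell(\wh z^{\rm MLE},z^*)$ equal $(1+o(1))\sigma^2/4$. On the other hand, with probability tending to one, every maximizer of \eqref{eq:sdp} satisfies
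\[
\frac{z^{*\hh}\wh Zz^*}{n^2}=o(1),\qquad \frac1{n^2}\fnorm{\wh Z-z^*z^{*\hh}}^2\ge\frac32-o(1),\qquad\ell(\wh z,z^*)=2-o(1).
\]
\end{thm}

Thus $\wh Z$ is a worse estimator than the zero matrix. Increasing $m$ does not help, although it determines the relative phases of the hubs to any desired accuracy.

The proof shows that the kites push hubs $j-1$ and $j+1$ apart while the links pull consecutive hubs together. The best compromise places the hub vectors at equal spacing on a great circle, around which they wind many times. The same competition between first and second neighbors produces helical order in magnets \cite{yoshimori}.

\subsection{A Coupling Lemma}

For $w\in\R^E$ and $q\in\mathcal C$, let $H(w,q)$ be the Hermitian matrix with entry $-(w_e+iq_e)$ at $e=(j,k)$, zeros at non-edges, and $j$th diagonal entry $\sum_{e\ni j}w_e$. Then $H(w,q)\one=0$ and $H(w,0)=L_w$. We say that $\theta\in\R^n$ \emph{certifies} $Y'\in\C^E$ if
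\[
Y'=e^{i\nabla\theta}(w+iq)\quad\text{with}\quad q\in\mathcal C\quad\text{and}\quad H(w,q)\succeq L/4 .
\]
This is the usual dual certificate \cite{bbs} with a margin. The margin makes it stable.

\begin{lemma}\label{lem:stable}
Suppose $\theta$ certifies $Y'$, and put $z'=e^{i\theta}$. For every $Y$ and every feasible $Z$ with $\Tr(YZ)\ge z'^\hh Yz'$,
\[
\frac1{n^2}\fnorm{Z-z'z'^\hh}^2\le\frac{128}{n\lambda_2}\|Y-Y'\|^2 .
\]
\end{lemma}

When $n$ is large, the observed data need not have a certificate. They are nevertheless very close to data that do.

\begin{lemma}\label{lem:couple}
Let $z^*=\one$ and let $\tau$ be below a small absolute constant. There is a coupling of $Y$ with a pair $(Y',\theta)$ such that $\theta$ certifies $Y'$ almost surely and, with $\bar\theta=n^{-1}\sum_j\theta_j$,
\begin{align}
\E\|Y-Y'\|^2&\le C\kappa^2e^{-c/\tau}\sigma^2n,\label{eq:close}\\
\E\|\theta-\bar\theta\one\|^2&\le\big(1+C\tau+C\kappa e^{-c/\tau}\big)^2\,\frac{\sigma^2}2\Tr(L^+).\label{eq:theta}
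\end{align}
\end{lemma}

The right side of \eqref{eq:close} is proportional to the number of vertices, not of edges. This is what allows dense graphs with $\sigma\gg1$.

\subsection{Statistical Optimality of SDP}

\begin{thm}\label{thm:pos}
If $\tau\log(2\kappa)\le c_1$, then for every $z^*$,
\[
\frac1{n^2}\E\fnorm{\wh Z-z^*z^{*\hh}}^2\le(1+C\tau)\frac{\sigma^2\Tr(L^+)}n,\qquad
\E\ell(\wh z,z^*)\le(1+C\tau)\frac{\sigma^2\Tr(L^+)}{2n}.
\]
\end{thm}

Theorems \ref{thm:lower}, \ref{thm:neg} and \ref{thm:pos} give Theorem \ref{thm:intro}.

In an Erd\H{o}s--R\'enyi graph with $np\gg\log n$, all nonzero eigenvalues of $L$ are $(1+o(1))np$ with high probability. We then recover the constant of \cite{gz-sdp} under its condition $\sigma^2=o(np)$. On bounded-degree expanders the SDP is exactly minimax whenever $\sigma\to0$, however slowly. On the hypercube of dimension $d\to\infty$ we have $\kappa=d$ and $R\asymp1/d$, so $\sigma^2\le cd/\log d$ suffices.

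The condition is sharp in the worst case over graphs, but we do not claim that it is necessary on each graph. On the square grid, for example, Theorem \ref{thm:pos} covers $\sigma^2\le c/\log^2n$, and we do not decide what happens at larger noise. We also leave open whether Theorem \ref{thm:neg} has an analogue with bounded degrees.

\section{Implications for the MLE and Low-Rank Factorizations}\label{sec:mle}

Lemma \ref{lem:stable} uses only that $Z$ scores at least as well as one rank-one matrix. It therefore applies to a global maximizer $\wh Z_r$ of \eqref{eq:sdp} under any rank constraint $\operatorname{rank}(Z)\le r$. The case $r=1$ is the MLE, and intermediate $r$ gives the Burer--Monteiro factorization.

\begin{thm}\label{thm:rank}
If $\tau\log(2\kappa)\le c_1$, then Theorem \ref{thm:pos} holds for $\wh Z_r$, for every $r\ge1$, and
\[
\frac1{n^2}\E\fnorm{\wh Z_r-\wh Z_1}^2\le Ce^{-c/\tau}\,\frac{\sigma^2\Tr(L^+)}n .
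\]
\end{thm}

This extends the exponential closeness in \cite{zhang} to general graphs, with an unspecified constant in the exponent. By Theorem \ref{thm:neg}, it cannot be extended to all graphs with $\tau\to0$.

\section{SDP for $\mathbb Z_2$ Synchronization}\label{sec:z2}

Now let $z^*\in\{-1,1\}^n$ and $W_e\sim\mathcal N(0,1)$, and solve \eqref{eq:sdp} over real matrices, taking $u$ real. On complete and Erd\H{o}s--R\'enyi graphs this SDP has exponentially small error, with the optimal exponent \cite{fc,gz-sdp}. On general graphs its behavior is again governed by $\tau\log(2\kappa)$.

\begin{thm}\label{thm:z2}
In $\mathbb Z_2$ synchronization, $\E\ell(\wh z,z^*)\le Ce^{-c/\tau}$ on every connected graph with $\tau\log(2\kappa)\le c_1$. On $G_{\sigma,m}$, as $\sigma\to0$, the minimax risk is at most $Ce^{-1/(2\sigma^2)}$, but $\ell(\wh z,z^*)\to2$ in probability.
\end{thm}

We do not identify the best constant in the first exponent.

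\section{Proofs}\label{sec:pf}

Section \ref{sec:aux} collects tools for the upper bound, and Section \ref{sec:pf-couple} proves the coupling lemma. Section \ref{sec:pf-pos} deduces the upper bounds. Section \ref{sec:pf-neg} analyzes the counterexample and can be read first. The lower bound and the $\mathbb Z_2$ case come last.

\subsection{Some Auxiliary Lemmas}\label{sec:aux}

We use the standard relations
\begin{equation}\label{eq:graph}
\sum_{j,k}R_{jk}=2n\Tr(L^+),\quad\sum_{e\in E}R_e=n-1,\quad L^+_{jj}\le R,\quad\frac2{\lambda_n}\le R\le\frac2{\lambda_2},\quad\frac n{\lambda_2}\le2\kappa\Tr(L^+),
\end{equation}
and the fact that all degrees are at most $\lambda_n$. When $L_w$ is positive definite on $\one^\perp$, we write $\det L_w$ for its determinant after deleting the last row and column, and $r_e(w)=(\mathbf e_j-\mathbf e_k)^\T L_w^+(\mathbf e_j-\mathbf e_k)$. Each $w_e$ enters $L_w$ through a matrix of rank one, so
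\begin{equation}\label{eq:logdet}
\partial_{w_e}\log\det L_w=r_e(w),\qquad\partial^2_{w_e}\log\det L_w=-r_e(w)^2 .
\end{equation}

We also use four known Gaussian inequalities. Here $\beta,\beta'\sim\gamma$ are independent.
\begin{itemize}
\item[(G1)] If $f$ is real, $C^1$, $l$-Lipschitz and centered, then $\E f(\beta)^2\le\E\|Df(\beta)\|^2$ and $\mathbb P(|f(\beta)|>t)\le2e^{-t^2/(2l^2)}$.
\item[(G2)] (Maurey--Pisier \cite{pisier}.) If $f$ is vector-valued, $C^1$, Lipschitz and centered, and $\Psi$ is convex, then $\E\Psi(f(\beta))\le\E\Psi(\frac\pi2Df(\beta)\beta')$.
\item[(G3)] (Talagrand \cite{talagrand}.) Every law $\mu$ has a coupling with $\gamma$ whose mean squared distance is at most $2\KL(\mu\|\gamma)$.
\item[(G4)] (F\"ollmer; see \cite{lehec}.) If $B$ is a standard Brownian motion and $v$ is a continuous adapted process, the law $\mu$ of $B_1+\int_0^1v_t\,dt$ satisfies $\KL(\mu\|\gamma)\le\frac12\E\int_0^1\|v_t\|^2dt$.
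\end{itemize}

We have $\bar f_jg_k-\bar f_kg_j=\nabla(\bar fg)_e-(\bar f_j+\bar f_k)(\nabla g)_e$, and every $q\in\mathcal C$ is orthogonal to gradients. Hence, for $f,g\in\C^n$,
\begin{equation}\label{eq:form}
f^\hh H(w,q)g=\sum_e\big[w_e(\bar f_j-\bar f_k)+iq_e(\bar f_j+\bar f_k)\big](\nabla g)_e .
\end{equation}

\begin{lemma}\label{lem:four}
Let $F$ be a complex matrix with $\one^\T F=0$. Put $h_j=\|F_j\|^2$ and $a_e=\|(\nabla F)_e\|^2$. Then $\sum_e(h_j+h_k)^2\le25\kappa^2\|a\|^2$, and consequently $\sum_e(h_j+h_k)a_e\le5\kappa\|a\|^2$.
\end{lemma}
\begin{proof}
Let $A=\sum_e(h_j+h_k)^2$, so that $A\le2\lambda_n\|h\|^2$. We have $(h_j-h_k)^2\le2a_e(h_j+h_k)$, $\sum_jh_j\le\lambda_2^{-1}\sum_ea_e$, and $|E|\le n\lambda_n/2$. Therefore
\[
\|h\|^2\le\frac{\|\nabla h\|^2}{\lambda_2}+\frac1n\Big(\sum_jh_j\Big)^2\le\frac{2\|a\|\sqrt A}{\lambda_2}+\frac{\lambda_n\|a\|^2}{2\lambda_2^2}.
\]
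Thus $A\le4\kappa\|a\|\sqrt A+\kappa^2\|a\|^2$, which gives $\sqrt A\le5\kappa\|a\|$. The last claim follows from Cauchy--Schwarz.
\end{proof}

The next lemma controls the spectrum of the noise by slightly increasing the edge weights. Its proof uses a moving barrier, an idea of Batson, Spielman and Srivastava \cite{bss}. Its purpose is similar to that of graph regularization \cite{llv}.

\begin{lemma}\label{lem:repair}
Let $(w_t,q_t)$ be $\nu$ times a standard Brownian motion in a linear subspace of $\R^E\times\mathcal C$, where $\nu^2R\le2^{-10}$. There is a continuous adapted process $b_t\in[0,\infty)^E$ such that, almost surely,
\[
H\Big(w_t+\int_0^tb_{t'}\,dt',\,q_t\Big)\succeq-\frac L8\quad\text{for all }t\in[0,1],
\]
and $\E\int_0^1\|b_t\|^2dt\le80\kappa\nu^2n\exp(-2^{-10}/(\nu^2R))$.
\end{lemma}
\begin{proof}
All operators act on $\one^\perp\subset\C^n$. Set $p=1/(64\nu^2R)$ and
\[
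S_t=\frac{1+t}{16}I+L^{-1/2}H\Big(w_t+\int_0^tb_{t'}\,dt',\,q_t\Big)L^{-1/2},\qquad\Phi(S)=-\Tr\log(I-e^{-pS}).
\]
On $\{S\succ0\}$, $\Phi$ is nonnegative and blows up at the boundary. Its gradient is $-\psi(S)$, where $\psi(x)=p/(e^{px}-1)$. For $0<x<y$,
\begin{equation}\label{eq:bose}
\frac{\psi(x)-\psi(y)}{y-x}=\psi(x)(p+\psi(y))\frac{1-e^{-p(y-x)}}{p(y-x)}\le\psi(x)(p+\psi(y)),
\end{equation}
and the bound extends to $x=y$ by continuity.

Let $(x_l,\xi_l)$ be orthonormal eigenpairs of $S_t$ and $f_l=L^{-1/2}\xi_l$. Then $\|\nabla f_l\|=1$ and $\sum_lf_lf_l^\hh=L^+$. Let $F$ have columns $\sqrt{\psi(x_l)}f_l$, and define $h,a$ as in Lemma \ref{lem:four}. Since $FF^\hh=L^{-1/2}\psi(S_t)L^{-1/2}$, the vector $a$ is a smooth function of $S_t$. Also $\sum_ea_e=\Tr\psi(S_t)$. Choose
\[
b_t=20\kappa\nu^2a .
\]
This defines a pathwise ordinary differential equation. It has a unique adapted solution for as long as the least eigenvalue of $S_t$ stays away from zero.

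In It\^o's formula for $\Phi(S_t)$, the first-order drift is $-\frac1{16}\sum_ea_e-20\kappa\nu^2\|a\|^2$. By the formula for the Hessian of a trace function, the second-order drift is
\[
\frac12\sum_{l,l'}\frac{\psi(x_l)-\psi(x_{l'})}{x_{l'}-x_l}\,V_{ll'},
\]
where $V_{ll'}=V_{l'l}$ is the variance per unit time of $f_{l'}^\hh H(dw_t,dq_t)f_l$. By \eqref{eq:form},
\[
V_{ll'}\le2\nu^2\sum_e\big(|f_{l'}(j)|^2+|f_{l'}(k)|^2\big)|(\nabla f_l)_e|^2 .
\]
By symmetry, the second-order drift is at most the sum over $x_l\le x_{l'}$ without the factor $\frac12$. Apply \eqref{eq:bose} to these pairs, and then extend the sum to all pairs. This gives the bound
\[
2\nu^2\sum_e\big[p(L^+_{jj}+L^+_{kk})+h_j+h_k\big]a_e\le\frac1{16}\sum_ea_e+10\kappa\nu^2\|a\|^2,
\]
by \eqref{eq:graph} and Lemma \ref{lem:four}. Hence
\[
\Phi(S_t)+\frac1{40\kappa\nu^2}\int_0^t\|b_{t'}\|^2dt'
\]
is a nonnegative local supermartingale. Stopping shows that $\Phi$ reaches a level $N$ with probability at most $\Phi(S_0)/N$. So the solution exists and $S_t\succ0$ on all of $[0,1]$, which is the first claim. The second follows from Fatou's lemma and $\Phi(S_0)\le2ne^{-p/16}$.
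\end{proof}

\begin{lemma}\label{lem:rho}
The function $\rho(q)=\min\{\|b\|:b\ge0,\ H(b,q)\succeq-L/8\}$ on $\mathcal C$ is finite, convex and $\sqrt{10\kappa}$-Lipschitz.
\end{lemma}
\begin{proof}
The constraint is jointly convex in $(b,q)$, so $\rho$ is convex. Since $H$ is linear, it remains to find, for each $q\in\mathcal C$, some $b\ge0$ with $\|b\|\le t:=\sqrt{10\kappa}\|q\|$ and $H(b,q)\succeq0$. Let $Z=FF^\hh$ range over positive semidefinite matrices of trace one with $Z\one=0$. By the minimax theorem,
\[
\max_{b\ge0,\,\|b\|\le t}\ \min_Z\ \Tr(H(b,q)Z)=\min_Z\big[t\|a\|+\Tr(H(0,q)Z)\big].
\]
The right side is nonnegative, because \eqref{eq:form} and Lemma \ref{lem:four} give
\[
|\Tr(H(0,q)Z)|\le\sum_e|q_e|\sqrt{2(h_j+h_k)a_e}\le t\|a\| .\qedhere
\]
\end{proof}

\subsection{Proofs of Lemma \ref{lem:stable} and Lemma \ref{lem:couple}}\label{sec:pf-couple}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
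Write $Z=\diag(z')FF^\hh\diag(z')^\hh$, where $F$ has unit rows. Then $|Z_{jk}-z'_j\bar z'_k|\le\|F_j-F_k\|$ for all $j,k$. Therefore
\begin{align*}
\tfrac14\fnorm{\nabla F}^2\le\Tr(F^\hh H(w,q)F)&=\Tr\big(Y'(z'z'^\hh-Z)\big)\\
&\le\Tr\big((Y'-Y)(z'z'^\hh-Z)\big)\le2\|Y-Y'\|\,\fnorm{\nabla F}.
\end{align*}
Combine this with $\sum_{j,k}\|F_j-F_k\|^2\le2n\fnorm{\nabla F}^2/\lambda_2$.
\end{proof}

To prove Lemma \ref{lem:couple}, we construct a law on certified data that has small relative entropy with respect to the law of $Y$. As in the Kac--Rice method, we describe the noise in the frame of the critical point. Write $\varepsilon=e^{-c/\tau}$, where $c$ may decrease from line to line. Powers of $1/\tau$ are absorbed in this way.

\paragraph{Step 1: The critical point.}
Let $\varphi$ be the odd $C^1$ function that equals $\sin$ on $[-1,1]$ and is affine outside. Then $\frac12\le\varphi'\le1$. For $\beta\in\R^E$, define $\theta=\theta(\beta)$, $q=q(\beta)$ and $w^0$ by
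\[
\nabla^\T\varphi(\nabla\theta)=s\nabla^\T\beta,\quad\theta_n=0,\qquad q=s\beta-\varphi(\nabla\theta)\in\mathcal C,\qquad w^0=\varphi'(\nabla\theta).
\]
The first equation is the optimality condition of a strongly convex problem, so $\theta$ is well defined, odd and $C^1$. Subtracting the equations at two values of $\beta$ and pairing with the difference of the solutions shows that $\nabla\theta$ is $2s$-Lipschitz. Hence $q$ is $3s$-Lipschitz.

Fix vertices $j,k$, and put $g=\nabla L^+(\mathbf e_j-\mathbf e_k)$ and $g'=\nabla L_{w^0}^+(\mathbf e_j-\mathbf e_k)$. The gradient of $\theta_j-\theta_k$ in $\beta$ is $sg'$, and $\|g\|^2=R_{jk}$. The vector $w^0g'-g$ lies in $\mathcal C$, so it is orthogonal to $g'-g$. It follows that
\[
\|g'-g\|\le2\|(1-w^0)g\|\le\|g\|.
\]
For $\beta\sim\gamma$, (G1) now gives
\begin{equation}\label{eq:tail}
\mathbb P(|\theta_j-\theta_k|>t)\le2e^{-t^2/(4\tau)} .
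\end{equation}
Since $0\le1-w^0_e\le(\nabla\theta)_e^2/2$, we get $\E(1-w^0_e)^2\le C\tau^2$. A second use of (G1) gives $\E(\theta_j-\theta_k)^2\le(1+C\tau)s^2R_{jk}$. Summing over pairs,
\begin{equation}\label{eq:var}
\E_\gamma\|\theta-\bar\theta\one\|^2\le(1+C\tau)s^2\Tr(L^+).
\end{equation}

Next apply (G2) to $q$ and the convex function $\rho^2$. Given $\beta$, the vector $\frac\pi2Dq(\beta)\beta'$ is a centered Gaussian in $\mathcal C$ with covariance at most $(5s)^2I$. Adding an independent centered Gaussian can only increase the mean of a convex function. Lemma \ref{lem:repair}, on the subspace $\{0\}\times\mathcal C$ with $\nu=5s$, therefore gives
\begin{equation}\label{eq:rho}
\E_\gamma\rho(q)^2\le C\kappa s^2n\varepsilon .
\end{equation}

\paragraph{Step 2: Confining the phases.}
Let $\mathcal K=\{\beta:\|\theta(\beta)\|_\infty<1/2\}$. We claim that
\begin{equation}\label{eq:cube}
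-\log\gamma(\mathcal K)\le C\kappa n\varepsilon .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\mathcal C^\perp$. Under $\gamma$, the vector $(\theta_1,\dots,\theta_{n-1})$ has density
\[
\mathsf p(\theta)\propto\det L_{\varphi'(\nabla\theta)}\,\exp\Big(-\frac{\|\Pi\varphi(\nabla\theta)\|^2}{2s^2}\Big).
\]
Let $\chi:\R\to(-\frac12,\frac12)$ be the odd $C^1$ diffeomorphism with $\chi(x)=x$ on $[0,\frac14]$ and $\chi(x)=\frac12-\frac14e^{1-4x}$ for $x\ge\frac14$. A change of variables and Jensen's inequality give
\[
\log\gamma(\mathcal K)\ge\E_\gamma\Big[\log\frac{\mathsf p(\chi(\theta))}{\mathsf p(\theta)}+\sum_j\log\chi'(\theta_j)\Big].
\]
Both $|\chi(x)-x|$ and $|\log\chi'(x)|$ are at most $(4|x|-1)_+$. By \eqref{eq:tail} with $k=n$, this quantity has first and second moments at most $C\varepsilon$ at $x=\theta_j$. So the last sum contributes at most $Cn\varepsilon$ in absolute value.

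The same bound holds for the change in the log-determinant. Indeed, $\varphi'$ is $1$-Lipschitz, the derivatives in \eqref{eq:logdet} are at most $2R_e$ for weights at least $\frac12$, and $\sum_eR_e<n$.

For the quadratic term, put
\[
\Delta^2=s^{-2}\E\|\nabla(\chi(\theta)-\theta)\|^2\le C\lambda_nn\varepsilon/s^2\le C\kappa n\varepsilon/\tau .
\]
Since $\Pi\varphi(\nabla\theta)=s\Pi\beta$ and $\Pi$ has rank $n-1$, this term changes by at most $\sqrt n\Delta+\Delta^2/2$ in mean. This proves \eqref{eq:cube}.

Let $\mu_0$ be $\gamma$ conditioned on $\mathcal K$, so that $\KL(\mu_0\|\gamma)\le C\kappa n\varepsilon$. Couple $\mu_0$ with $\gamma$ by (G3). The Lipschitz bounds of Step 1 and Lemma \ref{lem:rho} turn \eqref{eq:rho} and \eqref{eq:var} into
\begin{gather}
\E_{\mu_0}\rho(q)^2\le C\kappa^2s^2n\varepsilon,\label{eq:rho0}\\
\big(\E_{\mu_0}\|\theta-\bar\theta\one\|^2\big)^{1/2}\le\big((1+C\tau)s^2\Tr(L^+)\big)^{1/2}+\big(C\kappa s^2n\varepsilon/\lambda_2\big)^{1/2}.\notag
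\end{gather}
By \eqref{eq:graph}, the second bound is \eqref{eq:theta}.

\paragraph{Step 3: A change of variables.}
For $\beta\in\mathcal K$ we have $\varphi(\nabla\theta)=\sin\nabla\theta$ and $w^0=\cos\nabla\theta$. For $\alpha\in\R^E$, put
\[
w=w^0+s\alpha,\qquad T(\alpha,\beta)=e^{i\nabla\theta}(\alpha+i\beta),\qquad Y'=\one+sT(\alpha,\beta)=e^{i\nabla\theta}(w+iq).
\]
Let $\mathcal A$ be the set of $(\alpha,\beta)$ with $\beta\in\mathcal K$ and $H(w,q)\succeq L/4$. On $\mathcal A$, $\theta$ certifies $Y'$. By Lemma \ref{lem:stable} with $Y=Y'$, the data $Y'$ then determine $e^{i\theta}$ up to a global phase. As $\theta_n=0$ and $\|\theta\|_\infty<\frac12$, they determine $\theta$. Thus $T$ is injective on $\mathcal A$.

The map $T$ preserves the norm. Its differential is
\[
e^{i\nabla\theta}\big[(d\alpha-\beta\nabla d\theta)+i(d\beta+\alpha\nabla d\theta)\big],\qquad\nabla d\theta=s\nabla L_{w^0}^+\nabla^\T d\beta .
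\]
The bracket is block triangular in $(d\alpha,d\beta)$. So the real Jacobian determinant of $T$ is
\[
\det\big(I+s\diag(\alpha)\nabla L_{w^0}^+\nabla^\T\big)=\frac{\det L_w}{\det L_{w^0}} .
\]
It is positive on $\mathcal A$, because $L_w=\re H(w,q)\succeq L/4$. For a law $\mu$ on $\mathcal A$ with finite relative entropy, we obtain
\begin{equation}\label{eq:KL}
\KL(T_\#\mu\|\gamma)=\KL(\mu\|\gamma)-\E_\mu\log\frac{\det L_w}{\det L_{w^0}} .
\end{equation}

\paragraph{Step 4: Cancelling the determinant.}
Draw $\beta\sim\mu_0$, and let $b^*$ be the minimizer that defines $\rho(q)$. Let $B$ be an independent standard Brownian motion in $\R^E$, and let $b_t$ be given by Lemma \ref{lem:repair} for the process $(sB_t,0)$. Set $v_t=(b_t+b^*)/s$ and solve
\[
d\alpha_t=dB_t+\big(v_t+s\,r(w_t)\big)dt,\qquad w_t=w^0+s\alpha_t,\qquad\alpha_0=0 .
\]
The vectors $b^*$ and $r(w_t)$ are nonnegative, so $L_{w_t}\succeq L/2-L/8$ as long as the solution exists. Hence $r(w_t)$ stays bounded and the solution exists on $[0,1]$. At time one,
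\[
H(w_1,q)\succeq L_{w^0}+H\Big(sB_1+\int_0^1b_t\,dt,\,0\Big)+H(b^*,q)\succeq\frac L4 .
\]
So the law $\mu$ of $(\alpha_1,\beta)$ is supported on $\mathcal A$.

The chain rule for relative entropy and (G4) give
\[
\KL(\mu\|\gamma)\le\KL(\mu_0\|\gamma)+\frac12\E\int_0^1\|v_t+s\,r(w_t)\|^2dt .
\]
It\^o's formula and \eqref{eq:logdet} give
\[
\E\log\frac{\det L_{w_1}}{\det L_{w^0}}=\E\int_0^1\Big(s\,v_t^\T r(w_t)+\frac{s^2}2\|r(w_t)\|^2\Big)dt .
\]
All terms containing $r$ cancel in \eqref{eq:KL}. By Lemma \ref{lem:repair} and \eqref{eq:rho0},
\[
\KL(T_\#\mu\|\gamma)\le\KL(\mu_0\|\gamma)+\frac12\E\int_0^1\|v_t\|^2dt\le C\kappa^2n\varepsilon .
\]
Since $(Y-\one)/s$ has law $\gamma$ on $\C^E\cong\R^{2|E|}$, (G3) gives \eqref{eq:close}. This proves Lemma \ref{lem:couple}. \qed

\subsection{Proofs of Theorem \ref{thm:pos} and Theorem \ref{thm:rank}}\label{sec:pf-pos}

Use the coupling of Lemma \ref{lem:couple}, and put $z'=e^{i\theta}$. Lemma \ref{lem:stable}, \eqref{eq:close} and \eqref{eq:graph} give, for every $r$,
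\begin{equation}\label{eq:Zr}
\frac1{n^2}\E\fnorm{\wh Z_r-z'z'^\hh}^2\le C\kappa^3e^{-c/\tau}\frac{\sigma^2\Tr(L^+)}n .
\end{equation}
If $c_1$ is small enough, then $\kappa^3e^{-c/\tau}\le e^{-c/(2\tau)}\le C\tau^2$. The triangle inequality now gives the bound on $\wh Z_r-\wh Z_1$.

For $|y|=1$ we have $|x/|x|-y|\le2|x-y|$. Together with the Davis--Kahan theorem \cite{dk}, this shows that the rounded leading eigenvector $\wh z$ of $\wh Z_r$ satisfies
\begin{equation}\label{eq:round}
\ell(\wh z,z')\le Cn^{-2}\fnorm{\wh Z_r-z'z'^\hh}^2 .
\end{equation}
Finally,
\[
\ell(z',\one)\le\frac1n\|\theta-\bar\theta\one\|^2,\qquad\frac1{n^2}\fnorm{z'z'^\hh-\one\one^\T}^2\le\frac2n\|\theta-\bar\theta\one\|^2 .
\]
Both risk bounds follow from \eqref{eq:theta}, \eqref{eq:Zr}, \eqref{eq:round} and Minkowski's inequality, since $\sqrt\ell$ satisfies the triangle inequality. \qed

\subsection{Proof of Theorem \ref{thm:neg}}\label{sec:pf-neg}

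Take $z^*=\one$, and let $\sigma$ be small, so that $K\le M$. Every vertex is a hub or is adjacent to one, and consecutive hubs are joined by at least $mK$ links. Hence $R\le2+2(M+1)/(mK)\le3$. Also $\kappa\le n\Tr(L^+)\le3n^2$. For $m=M^{60}$ we have $\log n\le C/\sigma^2$, so $\tau\log(2\kappa)\le C_1$.

Write feasible matrices as $Z=VV^\hh$ with unit rows $V_v$. Orient each link and kite from its terminal $x$ towards $x'$.

\paragraph{Step 1: Reduction to the hubs.}
For a link with data $y=(y_1,y_2)$ and $|\zeta|\le1$, let $P_y(\zeta)$ be the maximum of $\sum_e\re(\bar y_eZ_e)$ over correlation matrices on its vertices with $Z_{xx'}=\zeta$. Optimizing the middle vector gives
\begin{equation}\label{eq:link}
P_y(\zeta)=\|\bar y_1V_x+y_2V_{x'}\|=\big(|y_1|^2+|y_2|^2+2\re(\bar y_1\bar y_2\zeta)\big)^{1/2}.
\end{equation}
Define $Q_y(\zeta)$ in the same way for a kite. Its data are $(y_1,y_2)$ and $(y_3,y_4)$ on the two links, and $y_5$ on the last edge.

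Once the hub vectors are fixed, the remaining vectors can be optimized separately in each link and kite. So the hub block of $\wh Z$ maximizes the sum of these profile functions over correlation matrices.

The profiles are concave, being partial maxima of a linear function over a convex set. Their means $P=\E P_y$ and $Q=\E Q_y$ are invariant under conjugation of $\zeta$. Hence
\begin{equation}\label{eq:real}
P(\zeta)\le P(\re\zeta),\qquad Q(\zeta)\le Q(\re\zeta).
\end{equation}
Write $V_{x'}=\bar\zeta V_x+\sqrt{1-|\zeta|^2}\,U$ with a unit vector $U\perp V_x$, and move only this vector. This shows that each profile changes by at most $C\|y\||\zeta-\zeta'|^{1/2}$ between $\zeta$ and $\zeta'$.

The profiles have bounded variance, and the disk has an $\eta$-net of $C\eta^{-2}$ points. So the expected uniform deviation of an average of $m$ independent profiles from its mean is at most $C(\eta^{1/2}+\eta^{-1}m^{-1/2})$. Take $\eta=m^{-1/3}$. The total profile, divided by $m$, is then uniformly within a random amount $\Xi$ of
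\begin{equation}\label{eq:pop}
\sum_{j=1}^M\big[KP(Z_{j-1,j})+KP(Z_{j,j+1})+Q(Z_{j-1,j+1})\big],
\end{equation}
where $\E\Xi\le CMKm^{-1/6}\le CM^{-8}$.

\paragraph{Step 2: Links attract and kites repel.}
For real $\zeta$, \eqref{eq:link} reads
\[
P_y(\zeta)=\Big(\frac{1+\zeta}2|S|^2+\frac{1-\zeta}2|D|^2\Big)^{1/2},
\]
where $S=\bar y_1+y_2\sim\mathcal{CN}(2,2\sigma^2)$ and $D=\bar y_1-y_2\sim\mathcal{CN}(0,2\sigma^2)$ are independent. We have $\E|S|\ge2$. Also $\E|S|^{-1}\le C/\sigma$, because the planar density of $S$ is at most $\sigma^{-2}$. Thus
\[
\E P_y'(1)=\tfrac14\big(\E|S|-2\sigma^2\E|S|^{-1}\big)\ge\tfrac14 .
\]
Concavity and the bound $P_y(\zeta)\ge\sqrt{(1+\zeta)/2}\,P_y(1)$ now give, on $[-1,1]$,
\begin{equation}\label{eq:attract}
P(\zeta)-\zeta/4\ \text{ is concave and nondecreasing},\qquad P(\zeta)\ge P(1)-C(1-\zeta).
\end{equation}

Now take an optimal configuration of a kite with $\zeta=1$, so that $V_x=V_{x'}$, and put $\xi=Z_{xv}$. Replace $V_{x'}$ by $\cos\omega\,V_x+\sin\omega\,U$. Choose the unit vector $U\perp V_x$ so that $\re(\bar y_5V_vU^\hh)=|y_5|\sqrt{1-|\xi|^2}$. For $0\le\omega\le1$ this gives
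\begin{equation}\label{eq:push}
Q_y(\cos\omega)\ge Q_y(1)+|y_5|\big(\sqrt{1-|\xi|^2}\,\sin\omega-\omega^2/2\big).
\end{equation}
For the particular data $y=(1,1,1,i,(i-1)/\sqrt2)$, formula \eqref{eq:link} shows that $\xi$ maximizes
\[
\sqrt{2+2\re\xi}+\sqrt{2+2\im\xi}-(\re\xi+\im\xi)/\sqrt2
\]
over the unit disk. The unique maximizer is $\xi=0$. By continuity and compactness, there is a fixed ball around this $y$ on which $|y_5|\ge\frac12$ and every maximizer has $|\xi|\le\frac12$. The ball has probability at least $e^{-C/\sigma^2}$.

The coefficient of $\sin\omega$ in \eqref{eq:push} is nonnegative for all data. Taking expectations, we get
\begin{equation}\label{eq:repel}
Q(\cos\omega)\ge Q(1)+p_0\omega-C\omega^2\quad(0\le\omega\le1),\qquad p_0=e^{-C/\sigma^2}.
\end{equation}

\paragraph{Step 3: The hubs follow a circle.}
For $t\in[0,1]$ let $\Lambda(t)=2KP(t)+Q(2t^2-1)$. Let $t_*=\cos\delta$ be a maximizer, with $\delta\in[0,\pi/2]$.

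By \eqref{eq:attract} and \eqref{eq:repel}, $\Lambda(\cos(\omega/2))-\Lambda(1)\ge p_0\omega-CK\omega^2$. Optimizing over $\omega$ gives a lower bound on $\Lambda(t_*)$. The H\"older bound on $Q$ and \eqref{eq:attract} give an upper bound. Together,
\[
cp_0^2/K\le\Lambda(t_*)-\Lambda(1)\le C\delta-\tfrac K2(1-\cos\delta).
\]
Consequently, for an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:delta}
e^{-C_0/\sigma^2}\le\delta\le C/K .
\end{equation}
The function $\Lambda$ does not involve $M$ or $m$, so the definition of $M$ is not circular. In particular, $\delta\to0$ and $M\delta\to\infty$.

By \eqref{eq:attract}, $\Lambda(t)-Kt/2$ is a concave function of $t^2$. Compare $\Lambda(t_*)$ with the value at $\bar t=\sqrt{(t^2+t_*^2)/2}$. This gives
\begin{equation}\label{eq:growth}
\Lambda(t_*)-\Lambda(t)\ge K\Big(\bar t-\frac{t+t_*}2\Big)\ge\frac K8(t-t_*)^2 .
\end{equation}

Consider the $j$th term of \eqref{eq:pop}. Put $N=(V_{j-1}+V_{j+1})/2$, $t=\|N\|$ and $t'=\re(NV_j^\hh)\le t$. Then $\re Z_{j-1,j+1}=2t^2-1$. By \eqref{eq:real}, concavity, \eqref{eq:attract} and \eqref{eq:growth}, the term is at most
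\begin{align*}
2KP(t')+Q(2t^2-1)&\le\Lambda(t_*)-\frac K8(t-t_*)^2-\frac K2(t-t')\\
&\le\Lambda(t_*)-\frac K8\|N-t_*V_j\|^2 .
\end{align*}
The last step uses $\|N-t_*V_j\|^2=(t-t_*)^2+2t_*(t-t')$.

The correlation matrix $Z_{jk}=\cos((j-k)\delta)$ attains $\Lambda(t_*)$ in every term at once. By Step 1, every SDP solution therefore satisfies
\begin{equation}\label{eq:rec}
\sum_{j=1}^M\|\epsilon_j\|^2\le64\,\Xi,\qquad\epsilon_j=V_{j+1}-2\cos\delta\,V_j+V_{j-1}.
\end{equation}
Solving this recurrence, we find row vectors $U_+,U_-$ with
\[
V_j=e^{ij\delta}U_++e^{-ij\delta}U_-+\sum_{l=1}^{j-1}\frac{\sin((j-l)\delta)}{\sin\delta}\,\epsilon_l .
\]
The coefficients in the sum are at most $M$ in modulus, so the sum has squared norm at most $64M^3\Xi$. This tends to zero in mean.

\paragraph{Step 4: The loss of the SDP.}
Pairing $\epsilon_j$ with $V_j$ gives $\|V_{j\pm1}-V_j\|^2\le2\delta^2+2\|\epsilon_j\|$. The middle vector of a link between hubs $x,x'$ is the normalization of $\bar y_1V_x+y_2V_{x'}$. Its distance from $V_x$ is therefore at most
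\[
C\big(\|V_x-V_{x'}\|+|y_1-1|+|y_2-1|\big).
\]
This bound also holds, for any unit vector, if the sum being normalized is zero. Hubs and kite vertices form a fraction $O(\sigma^3)$ of all vertices.

For a vertex $v$, let $j(v)$ be the index $j$ of its cell, or its own index if it is a hub. Define $f_\pm=(e^{\pm ij(v)\delta})_v\in\C^n$. We have shown that, on events of probability tending to one, all SDP solutions satisfy
\begin{equation}\label{eq:helix}
\fnorm{V-f_+U_+-f_-U_-}=o(\sqrt n).
\end{equation}
The rest of this step is deterministic.

Since $\delta\to0$ and $M\delta\to\infty$, the angles $j(v)\delta$ equidistribute modulo $2\pi$. The three vectors $f_+,f_-,\one$ therefore have pairwise inner products $o(n)$. From \eqref{eq:helix} and $\fnorm V^2=n$, we get $\|U_+\|^2+\|U_-\|^2\to1$ and
\[
\one^\T\wh Z\one=\|\one^\T V\|^2=o(n^2).
\]
Moreover, the two largest eigenvalues of $\wh Z$ sum to $n-o(n)$. Hence $\fnorm{\wh Z}^2\ge(\frac12-o(1))n^2$, which gives the bound $\frac32-o(1)$.

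Scale the leading eigenvector so that $\|u\|^2=n$. Its eigenvalue is at least $(\frac12-o(1))n$, so $u=Vg$ for some $g$ with $\|g\|\le2$. By \eqref{eq:helix},
\[
\|u-a_+f_+-a_-f_-\|=o(\sqrt n)\quad\text{for scalars with}\quad|a_+|^2+|a_-|^2\to1 .
\]
Pass to any subsequence along which $a_\pm$ converge, with limits $a_\pm^\infty$. The empirical law of the entries of $u$ converges to the law of $a_+^\infty e^{i\vartheta}+a_-^\infty e^{-i\vartheta}$, where $\vartheta$ is uniform. This law is symmetric under negation and has no atom at zero. Therefore $n^{-1}\sum_v\wh z_v\to0$, that is, $\ell(\wh z,\one)\to2$.

\paragraph{Step 5: The MLE and the minimax risk.}
Repeat Step 1 with rank-one matrices and $\zeta=e^{i\omega}$. Call the mean profiles $P^\circ(\omega)$ and $Q^\circ(\omega)$. The same uniform deviation bound holds.

We have $P^\circ(\omega)=g(2|\cos(\omega/2)|)$, where $g(t)=\E|t+\sqrt2\sigma W_e|$. This function is convex, with $g(2)\ge2$ and $g(0)\le1$. Thus, for $|\omega|\le\pi$,
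\[
P^\circ(\omega)\le P^\circ(0)-(1-\cos(\omega/2))\le P^\circ(0)-\omega^2/10 .
\]
For a kite, changing $\zeta$ from $1$ to $e^{i\omega}$ is equivalent to changing the mean of $y_5$ from $1$ to $e^{-i\omega}$. The optimal value is $1$-Lipschitz in $y_5$. Its Gaussian average, as a function of the mean of $y_5$, therefore has gradient at most $1$ and Hessian at most $C/\sigma$. Conjugation shows that $Q^\circ$ is even, so
\[
Q^\circ(\omega)\le Q^\circ(0)+C\omega^2/\sigma .
\]
Unlike \eqref{eq:repel}, this has no linear term.

Let $\omega_j\in[-\pi,\pi]$ be the angle between hubs $j$ and $j+1$ under the MLE. Since $K\gg1/\sigma$, the $j$th term of the mean objective falls short of its value at the truth by at least $\omega_{j-1}^2+\omega_j^2$. Hence $\E\sum_j\omega_j^2\le CM^{-8}$. Normalize the MLE to equal $1$ at hub $0$, and let $\Delta\le2$ be its largest error at a hub. Then $\E\Delta^2\le CM^{-7}$.

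At the middle of a link between hubs, the MLE is the normalization of $1+\eta+\eta'$, where
\[
\eta=(\bar y_1+y_2)/2-1\sim\mathcal{CN}(0,\sigma^2/2),\qquad|\eta'|\le(|y_1|+|y_2|)\Delta .
\]
We have $|x/|x|-1|\le\min\{2,\,|\im x|+8|x-1|^2\}$. So the error at this vertex is at most $|\im\eta|+C|\eta|^2+C|\eta'|$. By Cauchy--Schwarz, $\E|\eta'|^2\le CM^{-3}$, and the mean squared error is at most $(1+o(1))\sigma^2/4$. The remaining vertices contribute $O(\sigma^3)$ to the loss. This gives $\E\ell(\wh z^{\rm MLE},\one)\le(1+o(1))\sigma^2/4$.

Two distinct middle vertices have effective resistance at least $1$, as one sees by shorting all other vertices together. By \eqref{eq:graph}, $\Tr(L^+)\ge(1-o(1))n/2$. Theorem \ref{thm:lower} gives the matching lower bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Give $z^*=e^{i\theta}$ the uniform prior, and fix $j\ne k$. Put $X=\wt Z_{jk}\bar z_j^*z_k^*$, which we may assume is square integrable. Let $h=L^+(\mathbf e_j-\mathbf e_k)/R_{jk}$, so that $h_j-h_k=1$ and $\|\nabla h\|^2=1/R_{jk}$.

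The score $S$ of the model in the direction $\theta\mapsto\theta+th$ is centered, with variance $1/(s^2R_{jk})$. The prior is invariant under this shift, so differentiating at $t=0$ gives $\E[XS]=i\E X$. By Cauchy--Schwarz, $\operatorname{Var}X\ge s^2R_{jk}|\E X|^2$. Therefore
\[
\E|\wt Z_{jk}-z_j^*\bar z_k^*|^2\ge|1-\E X|^2+s^2R_{jk}|\E X|^2\ge\frac{s^2R_{jk}}{1+s^2R_{jk}} .
\]
Summing over pairs and using \eqref{eq:graph} proves the first bound. The second follows from
\[
n^{-2}\fnorm{\wt z\wt z^\hh-z^*z^{*\hh}}^2=2-2n^{-2}|z^{*\hh}\wt z|^2\le2\ell(\wt z,z^*).
\]
\qed

\subsection{Proof of Theorem \ref{thm:z2}}

Take $z^*=\one$. Apply Lemma \ref{lem:repair} on $\R^E\times\{0\}$ with $\nu=\sigma$. It gives $b\ge0$ with $L_{Y+b}\succeq7L/8$ and $\E\|b\|^2\le C\kappa\sigma^2ne^{-c/\tau}$. So $\theta=0$ certifies $Y+b$. By Lemma \ref{lem:stable}, \eqref{eq:round} and \eqref{eq:graph},
\[
\E\ell(\wh z,\one)\le C\kappa^2\tau e^{-c/\tau},
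\]
which proves the first claim.

On $G_{\sigma,m}$, estimate the relative sign of consecutive hubs by a majority vote of $\operatorname{sign}(y_1y_2)$ over their links. All these signs are correct with probability at least $1-(M+1)e^{-cm}$. Estimate every other vertex from one edge to a hub. The resulting risk is at most $Ce^{-1/(2\sigma^2)}$.

For the SDP, Steps 1--4 of Section \ref{sec:pf-neg} apply over the reals, with two changes in Step 2.

First, use the kite data $(1,1,1,1,-\sqrt2)$. Then $\xi$ maximizes $2\sqrt{2+2\xi}-\sqrt2\xi$ on $[-1,1]$, and the unique maximizer is again $0$. So \eqref{eq:repel} holds. We take $C_0$ large enough for both models.

Second, $S\sim\mathcal N(2,2\sigma^2)$ now has $\E|S|^{-1}=\infty$. In the formula for $P$, replace $S^2$ by $S^2+\eta^2$, with $\eta=\exp(-\sigma^{-3})$. The density of $S$ on $[-1,1]$ is at most $\sigma^{-1}e^{-1/(4\sigma^2)}$, so
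\[
\E(S^2+\eta^2)^{-1/2}\le1+C\sigma^{-1}e^{-1/(4\sigma^2)}\log(1/\eta)\le2 .
\]
The modified function therefore satisfies \eqref{eq:attract}. It differs from $P$ by at most $\eta$, which adds at most $2MK\eta\le M^{-8}$ to $\Xi$. The remaining steps are unchanged. \qed

\end{document}
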